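# SHARP EXPONENT RANGE OF THE GENERALIZED FISCHER-BURMEISTER MERIT FUNCTION FOR RESCALED SOCCP

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen and Tseng [3] proved that stationary points of the Fischer-Burmeister (FB) merit function solve monotone second-order cone complementarity problems. We study the same question for the generalized FB function with exponent $p>1$. The property holds on single cones for all monotone $C^1$ mappings with sufficiently small Lipschitz constant if and only if $3/2\le p\le1+\sqrt3$. The smallness can be arranged for any Lipschitz mapping by a rescaling that preserves the solutions. The same interval is sharp for cocoercive mappings with small constant on products of cones. For $p$ in a neighborhood of $2$, monotonicity alone suffices on every product of cones.

## 1. INTRODUCTION

Let $\mathcal K^n=\{(x_0,\bar x)\in\mathbb R\times\mathbb R^{n-1}:\|\bar x\|\le x_0\}$ be the second-order cone, and let $\mathcal K$ be a finite product of such cones. Given a continuously differentiable mapping $F$, the second-order cone complementarity problem (SOCCP) asks for a vector $x$ with

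$$x\in\mathcal K,\qquad F(x)\in\mathcal K,\qquad\langle x,F(x)\rangle=0.\tag{1.1}$$

When $F=\nabla g$ and $g$ is convex, these are the optimality conditions for minimizing $g$ over $\mathcal K$.

For $p>1$, the *generalized FB function* and its merit function are

$$\phi_p(a,b)=a+b-(|a|^p+|b|^p)^{1/p},\qquad\psi_p(a,b)=\tfrac12\|\phi_p(a,b)\|^2,\tag{1.2}$$

where powers are taken in the Jordan algebra of the cone (see Section 2). The merit function method replaces (1.1) by the unconstrained minimization of

$$\Psi_p(x)=\sum_i\psi_p(x_i,F_i(x)),\tag{1.3}$$

with one summand for each factor of $\mathcal K$. Descent algorithms find stationary points, and $\Psi_p$ is in general not convex. So the method depends on knowing that stationary points are solutions.

For $p=2$ and monotone $F$, this was proved by Geiger and Kanzow [5] for the nonnegative orthant, by Tseng [9] for the semidefinite cone, by Chen and Tseng [3] for SOCCP, and by Pan, Chang and Chen [7] for symmetric cones. On the orthant it holds for all $p>1$ [2]. For second-order cones, Kum and Lim [6] showed that the zeros of $\phi_p$ are the complementary pairs. Pan, Kum, Lim and Chen [8] proved that $\psi_p$ is smooth for $1<p<4$ and gave a condition for coerciveness. To our knowledge, the stationary point question has not been settled for any $p\ne2$ on $\mathcal K^n$, $n\ge3$.

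In this paper we answer it up to a normalization of $F$. We call $F$ *$L$-cocoercive* if

$$\|F(x)-F(x')\|^2\le L\langle F(x)-F(x'),x-x'\rangle\quad\text{for all }x,x'.\tag{1.4}$$

Lipschitz gradients of convex functions and strongly monotone Lipschitz mappings satisfy (1.4) for some $L$. Multiplying $F$ by a small positive number leaves (1.1) unchanged, and makes a Lipschitz or cocoercivity constant as small as we wish. Put

$$I=\big[\tfrac32,\ 1+\sqrt3\,\big].$$

We prove that there is an absolute constant $L>0$ with the following property. For $p\in I$, every stationary point of $\Psi_p$ solves (1.1), provided that $F$ is $L$-cocoercive, or that $\mathcal K$ is a single cone and $F$ is monotone and $L$-Lipschitz. For $p\notin I$ no such constant exists: there are strongly convex programs with arbitrarily small Hessian for which $\Psi_p$ has a strict local minimizer that is not a solution (Theorem 3.9). We also show that no normalization is needed when $p$ is close to $2$ (Theorem 3.10).

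As in [3, 5, 9], the argument rests on the sign of $\langle\nabla_a\psi_p,\nabla_b\psi_p\rangle$. We determine this sign near the complementarity set and then use compactness. For this reason, neither $L$ nor the neighborhood of $2$ is explicit.

## 2. SECOND-ORDER CONES AND SYMMETRIC MATRICES

We refer to [4] for Jordan algebras and to [1] for matrix functions. The space $\mathbb R^n$ is a Euclidean Jordan algebra under $x\circ y=(\langle x,y\rangle,x_0\bar y+y_0\bar x)$, and $\mathcal K^n$ is its cone of squares. Real functions act on $x$ through its eigenvalues $x_0\pm\|\bar x\|$. Throughout, we write

$$w=(|a|^p+|b|^p)^{1/p},\quad\phi=a+b-w,\quad u=\nabla_a\psi_p,\quad v=\nabla_b\psi_p,\quad G=\langle u,v\rangle.$$

The quantities $\phi,u,v$ are positively homogeneous of degree one in $(a,b)$. We use three published facts.

**Theorem 2.1.** *Let $a,b\in\mathbb R^n$.*

(i) ([6, Theorem 3.4]) *For $p>1$, $\phi=0$ if and only if $a,b\in\mathcal K^n$ and $\langle a,b\rangle=0$.*

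(ii) ([8]) *For $1<p<4$, $\psi_p$ is continuously differentiable.*

(iii) ([3]) *For $p=2$, we have $G>0$ whenever $\phi\ne0$.*

Any two elements $a,b\in\mathbb R^n$, $n\ge3$, lie in a subalgebra $\mathbb R\times\Pi$, where $\Pi$ is a plane. The reflection in this subalgebra is an isometric automorphism, so $u$ and $v$ lie in the subalgebra too. The map

$$(x_0,x_1,x_2)\mapsto\begin{pmatrix}x_0+x_1&x_2\\x_2&x_0-x_1\end{pmatrix}$$

identifies it with the algebra $S^2$ of real symmetric $2\times2$ matrices, and the trace inner product is twice the original one. The cases $n=1,2$ correspond to scalar and diagonal matrices. Hence we may study $u,v,G$ in $S^2$, and we may conjugate $a,b$ by a common orthogonal matrix.

For $h\in S^2$ we write $h_1=h_{11}$, $h_2=h_{22}$, $h_3=h_{12}$. Thus $G=u_1v_1+u_2v_2+2u_3v_3$. Set

$$r=p-1,\quad\gamma=\frac rp,\quad\sigma(\lambda)=\operatorname{sgn}(\lambda)|\lambda|^r,\quad m(\lambda,\mu)=\int_0^1\sigma(\tau\lambda+(1-\tau)\mu)\,d\tau,$$

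and $X=|a|^p$, $Y=|b|^p$. Let $\mathcal D_b$ be the derivative of $b\mapsto|b|^p/p$. In a basis of eigenvectors of $b$, with eigenvalues $\lambda_1,\lambda_2$, it multiplies the $(i,j)$ entry by $m(\lambda_i,\lambda_j)$. It is self-adjoint and continuous in $(p,b)$. If $w\succ0$, the chain rule gives, for every $p>1$,

$$u=\phi-\mathcal D_az,\qquad v=\phi-\mathcal D_bz,\qquad\text{where }z=\mathcal D_w^{-1}\phi.\tag{2.5}$$

We also need $\mathcal D_b$ in an arbitrary basis. Let $(\cos\theta,\sin\theta)$ be an eigenvector for $\lambda_1$, and put

$$c=\cos^2\theta,\quad s=\sin^2\theta,\quad\Delta=\lambda_1-\lambda_2,\quad\xi_i=\sigma(\lambda_i),\quad m=m(\lambda_1,\lambda_2),$$

$$g_1=\xi_1-m,\qquad g_2=m-\xi_2,\qquad k=g_1-g_2.$$

A direct computation gives

$$\begin{aligned}(\mathcal D_bz)_1&=D_1z_1+dz_2+2ez_3,\\(\mathcal D_bz)_2&=dz_1+D_2z_2+2fz_3,\\(\mathcal D_bz)_3&=ez_1+fz_2+D_3z_3,\end{aligned}\tag{2.6}$$

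where

$$\begin{gathered}d=kcs,\quad D_1=c\xi_1+s\xi_2-d,\quad D_2=s\xi_1+c\xi_2-d,\quad D_3=m+2d,\\e=(cg_1+sg_2)\sin\theta\cos\theta,\qquad f=(sg_1+cg_2)\sin\theta\cos\theta.\end{gathered}\tag{2.7}$$

These symbols refer to $b$ unless they carry a superscript $a$. Finally, let

$$\beta=\max_i|\lambda_i|,\qquad y=b_3=\Delta\sin\theta\cos\theta,\qquad t=Y_3=pmy.$$

By the Löwner-Heinz inequality, $-w\preceq a,b\preceq w$. In particular $|\phi_2|\le3w_2$.

The constants implied by $\lesssim$, $\asymp$ and $O(\cdot)$ are uniform for $p$ in compact subsets of $(1,\infty)$.

## 3. MAIN RESULTS

We first collect three lemmas.

**Lemma 3.1.** *For $b\ne0$ we have*

$$|D_i|\lesssim\beta^r,\quad|e|+|f|\lesssim\beta^{p-2}|y|,\quad|d|\lesssim\beta^{p-3}y^2,\quad|t|\lesssim\beta^r|y|.\tag{3.8}$$

*Moreover, with $c_0>0$ locally uniform in $p$,*

$$|D_2|^{1/\gamma}+c_0\beta^{p-2}y^2\le Y_2.\tag{3.9}$$

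*Proof.* We have $|g_i|\lesssim\beta^{p-2}|\Delta|$ and $|k|\lesssim\beta^{p-3}\Delta^2$. This is clear if $|\Delta|\ge\beta/2$, and otherwise follows from Taylor's formula for $\sigma$. This proves (3.8).

Put $\lambda_\tau=\tau\lambda_1+(1-\tau)\lambda_2$. Since $D_2=s^2\xi_1+2csm+c^2\xi_2$, Jensen's inequality yields

$$\begin{aligned}|D_2|^{1/\gamma}&\le s^2|\lambda_1|^p+2cs\int_0^1|\lambda_\tau|^pd\tau+c^2|\lambda_2|^p\\&=Y_2-pr\,y^2\int_0^1\tau(1-\tau)|\lambda_\tau|^{p-2}d\tau.\end{aligned}$$

The equality is the error formula for the trapezoidal rule. As $\beta/2\le|\lambda_\tau|\le\beta$ on an interval of length $1/4$, (3.9) follows. ∎

**Lemma 3.2.** *For $1<p<4$ the following hold.*

(i) *The gradients $u,v$ are jointly continuous in $(p,a,b)$.*

(ii) *If $a$ and $b$ commute, then $G\ge0$, with equality only if $\phi=0$.*

(iii) *If $u=0$, then $\phi=0$.*

*Proof.* For diagonal $a,b$ with $w\succ0$, (2.5) gives $u_3=v_3=0$ and

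$$u_i=\Big(1-\frac{\sigma(a_i)}{w_i^r}\Big)\phi_i,\qquad v_i=\Big(1-\frac{\sigma(b_i)}{w_i^r}\Big)\phi_i\qquad(i=1,2).\tag{3.10}$$

(i) Continuity is clear where $w\succ0$. Consider a sequence of triples tending to one at which $w$ has rank one. By Theorem 2.1(ii) and density, we may assume $w=\operatorname{diag}(w_1,\omega)\succ0$ along the sequence, with $\omega\to0$. Then $z_1$ converges, $z_3\to0$, and $|z_2|\le3\omega^{2-p}$. By Lemma 3.1,

$$|D_2|\le\omega^r,\qquad|d|+|f|\lesssim\beta^{p-2}|y|\lesssim\min\{\beta^r,\beta^{p/2-1}\omega^{p/2}\}.$$

The minimum is $O(\omega^r)$ for $p\le2$ and $O(\omega^{p/2})$ for $p\ge2$. Since the limiting exponent is less than $4$, all terms of (2.6) containing $z_2$ tend to zero. The same holds for $a$. Hence $u,v$ converge to the values (3.10), read as zero when $w_i=0$. Continuity at $a=b=0$ follows by homogeneity.

(ii) Diagonalize $a$ and $b$. If $\phi_i\ne0$, then $a_i<w_i$ and $b_i<w_i$, so $u_iv_i>0$ by (3.10).

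(iii) Suppose $u=0$ and $\phi\ne0$. By (ii), $a$ and $b$ do not commute, so $w\succ0$ and $b\ne0$. For $W\succ0$, the integral representation of $W^{1/p}$ gives

$$\mathcal D_{W^{1/p}}^{-1}h=C_p\int_0^\infty(W+\tau)^{-1}h(W+\tau)^{-1}\tau^{1/p}d\tau,\qquad C_p>0.$$

Thus $\mathcal D_{W^{1/p}}$ increases with $W$, as an operator on $S^2$. By continuity this remains true for $W\succeq0$. With $w'=(X+Y/2)^{1/p}$ we get

$$\mathcal D_a\preceq\mathcal D_{|a|}\preceq\mathcal D_{w'}\preceq\mathcal D_w.$$

Since $(\mathcal D_w-\mathcal D_a)z=0$, it follows that $\mathcal D_{w'}z=\phi$. Hence $\langle\phi,\mathcal D_{w'}^{-1}\phi\rangle=\langle\phi,\mathcal D_w^{-1}\phi\rangle$.

Put $R=(X+Y+\tau)^{-1}$ and $R'=(X+Y/2+\tau)^{-1}\succeq R$. The integral formula now forces $\operatorname{tr}[\phi(R'-R)\phi(R'+R)]=0$. Therefore $YR\phi=0$ for all $\tau>0$. The ranges of the matrices $R\phi$ span a nonzero $w$-invariant subspace of $\ker b$, which contains the range of $\phi$. So $\ker b$ is a line invariant under $w$ and $\phi$. Then $a=\phi+w-b$ commutes with $b$, a contradiction. ∎

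The next lemma is needed only at the endpoint $3/2$.

**Lemma 3.3.** *As $p\to3/2$ with $p\ge3/2$, we have, uniformly in $b\in S^2$,*

$$(db_1+2pfy)^2\le\big(\tfrac{13}4+o(1)\big)\,y^2\,(Y_2^{2\gamma}-D_2^2).$$

*Proof.* Both sides are even and homogeneous of degree $2p$, and they vanish for scalar $b$. So we may assume $\lambda_1=1$, $\lambda_2=\lambda\in[-1,1)$ and $p\le2$. Put

$$\xi=\sigma(\lambda),\qquad\Gamma=1-\xi,\qquad J=1-\xi^2-2\gamma(1-|\lambda|^p).$$

By (2.7),

$$db_1+2pfy=cs\Delta(sE_1+cE_2),\qquad E_1=2pg_1+\frac{k\lambda}\Delta,\quad E_2=2pg_2+\frac k\Delta.$$

The function $s\mapsto Y_2^{2\gamma}=(s+(1-s)|\lambda|^p)^{2\gamma}$ has nonnegative third derivative. It therefore dominates its Hermite interpolant at the nodes $0,1,1$, which is $s+c\xi^2+csJ$. Since $D_2=s+c\xi-csk$, we obtain

$$Y_2^{2\gamma}-D_2^2\ge cs(sR_1+cR_2),$$

$$R_1=\Gamma^2+J+2k,\qquad R_2=\Gamma^2+J+2k\xi-k^2.$$

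The functions $E_i/\Delta$ and $R_i/\Delta^2$ of $(p,\lambda)$ extend continuously to $\lambda=1$. By compactness and convexity of the square, it suffices to prove, for $p=3/2$,

$$R_i\gtrsim\Delta^2,\qquad E_i^2\le\tfrac{13}4R_i\qquad(i=1,2).\tag{3.11}$$

First let $\lambda=x^2$ with $0\le x<1$. Then $\Gamma=1-x$ and

$$g_1=\frac{\Gamma(1+2x)}{3(1+x)},\quad g_2=\frac{\Gamma(2+x)}{3(1+x)},\quad k=-\frac{\Gamma^2}{3(1+x)},\quad J=\frac{\Gamma^2(1+2x)}3.$$

Hence $0\le E_1\le\Gamma\frac{1+2x}{1+x}$ and $R_1\ge\frac23(1+x)\Gamma^2$. As $(1+2x)^2\le2(1+x)^3$, we get $E_1^2\le3R_1$. Also $R_2\ge\Gamma^2$, and

$$0\le E_2=\Gamma\Big(1+\frac1{1+x}-\frac1{3(1+x)^2}\Big)\le\tfrac53\Gamma.$$

Next let $\lambda=-x^2$ with $0\le x\le1$. Then $\Gamma=1+x$, $\Delta=1+x^2$, $J=(1-x)^2(1+2x)/3$, and

$$0\le-k=\frac{(1-x)(1+4x+x^2)}{3\Delta}\le(1-x)\min\Big\{1,\frac{1+4x}3\Big\}.$$

With $q=x^2(1+x)/\Delta\in[0,1]$ we have $3g_1=1+2q$. Consequently

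$$0\le E_1\le\tfrac76+2q,\qquad R_1=4g_1-\tfrac23(1-x^3)\ge\tfrac23+\tfrac83q,$$

and so $E_1^2\le\frac{49}{36}+\frac{26}3q\le\frac{13}4R_1$. Further, $|k|(|k|-2x)\le(1-x)^2/3\le J$, whence $R_2\ge\Gamma^2$. Finally,

$$0\le E_2-\tfrac32\Gamma=|k|\Big(\frac32-\frac1\Delta\Big)\le|k|\big(\tfrac12+x^2\big)\le\frac{1+3x-4x^2}6+\frac x4\le\tfrac3{10}\Gamma.$$

Since $(9/5)^2<13/4$, (3.11) holds in both cases. ∎

Up to scaling, orthogonal conjugation and interchange, a nonzero complementary pair $(\bar a,\bar b)$ in $S^2$ has one of three forms:

- **(A)** $\bar a=\operatorname{diag}(1,\omega)$ with $0<\omega\le1$, and $\bar b=0$;
- **(B)** $\bar a=\operatorname{diag}(1,0)$ and $\bar b=\operatorname{diag}(0,\omega)$ with $\omega>0$;
- **(C)** $\bar a=\operatorname{diag}(1,0)$ and $\bar b=0$.

Call a sequence $(p,a,b)\to(\bar p,\bar a,\bar b)$ *admissible* if all its exponents lie in $I$ and its matrices $a,b$ never commute. We suppress the sequence index. To prove that $G>0$ eventually, we may pass to subsequences freely.

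**Proposition 3.4.** *Along an admissible sequence with limit of type* (A), *$G>0$ eventually.*

*Proof.* We may assume that $b/\beta$ converges. We have

$$w-a=p^{-1}\mathcal D_a^{-1}Y+o(\beta^p),\quad\phi=b+o(\beta),\quad v=b+o(\beta),\quad u=(\mathcal D_w-\mathcal D_a)z.$$

The formula for the second derivative of $a\mapsto a^p$ gives $G=\beta^{p+2}(2Q+o(1))$, where

$$Q=\sum_{i=1}^2\big(\mu_ib_i^2Y_i+\nu_iY_iy^2+\tau_ib_i\,yt\big).\tag{3.12}$$

In (3.12) and the rest of this proof, $p$ and $b$ denote the limits of $p$ and $b/\beta$. To describe the coefficients, let brackets denote divided differences of $\lambda^p$, and put

$$N_1=p,\quad N_2=p\omega^r,\quad M=[1,\omega],\quad H_1=[1,1,\omega],\quad H_2=[1,\omega,\omega].$$

Then

$$\mu_1=\frac r{2p},\qquad\mu_2=\frac r{2p\omega^p},\qquad\nu_i=\frac{H_i}{MN_i},\qquad\tau_i=\frac{H_i(M+N_i)}{M^2N_i}.$$

All these numbers are positive. We must prove $Q>0$.

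This is clear if $y=0$, so let $y\ne0$. Then $Y_1,Y_2>0$. Since $Q$ is even in $b$, we may assume $b_1+b_2\ge0$, which gives $yt\ge0$. Moreover $\tau_2\ge\tau_1$. Indeed, equality holds for $\omega=1$, while for $\omega<1$,

$$\tau_2-\tau_1=\frac{(N_1+N_2)(M^2-N_1N_2)}{(1-\omega)M^2N_1N_2},\qquad M\ge p\int_0^1\omega^{r\tau}d\tau\ge p\omega^{r/2}.$$

Hence $Q>0$ if $b_2\ge0$, if $\omega=1$, or if $t=0$.

In the remaining case, $b$ has eigenvalues $1$ and $-\lambda$ with $0<\lambda<1$, and $s<\lambda c$. Thus $b_1\ge c(1-\lambda^2)$, $Y_1\ge c$ and $Y_2\ge s$. Completing the square in $b_2$ and using the arithmetic-geometric mean inequality, we find

$$Q\ge2\sqrt{\mu_1\nu_2Y_1Y_2}\;b_1|y|-\eta\,\frac{y^2t^2}{Y_2},\qquad\eta=\frac{\tau_2^2}{4\mu_2}.$$

Since $y^2=cs(1+\lambda)^2$, $t^2=cs(1-\lambda^p)^2$ and $p<3$,

$$\frac{|y|t^2}{b_1Y_1^{1/2}Y_2^{3/2}}\le\frac{(1-\lambda^3)^2}{1-\lambda}=1+(\lambda-\lambda^3)+(\lambda^2-\lambda^4)-\lambda^5\le\frac53.$$

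So it suffices to show $\eta^2/(\mu_1\nu_2)<36/25$. Put $\vartheta=N_2/M\le1$ and $\chi=(1-\vartheta^2)/(1-\omega)$. Substitution gives

$$\frac{\eta^2}{\mu_1\nu_2}=\frac{1+\vartheta}2\Big(\frac\chi r\Big)^3\omega^{3-p}.\tag{3.13}$$

If $p\ge2$, convexity gives $M\le p(1+q)/2$ with $q=\omega^r$. Hence

$$1-\vartheta^2\le\frac{(1-q)(1+3q)}{(1+q)^2}\le\tfrac98r(1-\omega),$$

and (3.13) is at most $(9/8)^3<36/25$.

If $3/2\le p\le2$, concavity gives $M\le p((1+\omega)/2)^r$. Bernoulli's inequality with exponent $2r\ge1$ then yields $\chi\le2r/(1+\omega)$. So (3.13) is at most $8\omega/(1+\omega)^3\le32/27<36/25$. ∎

**Proposition 3.5.** *Along an admissible sequence with limit of type* (B), *$G>0$ eventually.*

*Proof.* Take $a$ diagonal. Then $b$ arises from a diagonal matrix by a rotation through an angle $\theta\to0$, with $\theta\ne0$. For fixed $p$ and fixed eigenvalues, $G$ is an even function of $\theta$. Since $w$ stays positive definite, (2.5) shows that this function is smooth, and that its second derivative is jointly continuous in $\theta$, $p$ and the eigenvalues. Thus

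$$G(\theta)=G(0)+(\bar C+o(1))\theta^2,$$

where $\bar C$ is the coefficient for the limiting exponent and eigenvalues. By Lemma 3.2(ii), $G(0)\ge0$.

For the limiting data, put

$$A_0=1-\frac{m(1,0)}{m(1,\omega)}>0,\qquad B_0=1-\frac{m(0,\omega)}{m(1,\omega)}>0.$$

Up to errors $O(\theta^2)$, the diagonal entries of $\phi,u,v$ vanish, and

$$\phi_3=-B_0\omega\theta,\qquad u_3=A_0\phi_3,\qquad v_3=B_0\phi_3.$$

Therefore $\bar C=2A_0B_0^3\omega^2>0$. ∎

Both endpoints of $I$ come from type (C). The following expansions serve both inside and outside $I$.

**Lemma 3.6.** *Let $p\to\bar p\in(1,\infty)$, $a\to\operatorname{diag}(1,0)$ and $b\to0$, with $w=\operatorname{diag}(1,\omega)$ and $y\ne0$. Let $\alpha$ be the eigenvalue of $a$ that tends to zero, and set*

$$\delta=\omega-\alpha,\qquad\rho=\beta^{p-2}y^2/\omega^p.$$

*Then $\phi_1=b_1+O(\beta^p)$, $z_2=\phi_2/\omega^r$, and*

$$\begin{aligned}u_1&=(\gamma+o(1))Y_1\phi_1+O(t^2|z_2|+|ty|),\\v_1&=(1+o(1))\phi_1+O(\beta^{p-3}y^2|z_2|+\beta^{p-2}y^2),\\u_2&=A\phi_2+O(|ty|),\\v_2&=B\phi_2-\varepsilon,\\u_3&=A'y+(p^{-1}+o(1))tz_2+O(|t\phi_1|),\\v_3&=(1+o(1))y-fz_2.\end{aligned}\tag{3.14}$$

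*The coefficients satisfy*

$$A=(1+o(1))(1-\sigma(\alpha/\omega))\asymp\delta/\omega,\qquad(1-o(1))\delta\le A'\lesssim\delta+\beta^p,$$

$$B=1-D_2/\omega^r,\qquad\varepsilon=db_1+2pfy+o(\beta^{p-2}y^2)=O(\beta^{p-2}y^2).$$

*Furthermore,*

$$Y_2\le p\omega^r\delta,\qquad\gamma(1-Y_2/\omega^p+c_0\rho)\le B\le2,\qquad AB\gtrsim\rho.\tag{3.15}$$

*Proof.* We have $X_1=1-Y_1$, $X_2=\omega^p-Y_2$ and $X_3=-t$. From $|\alpha|^p\le X_2$ we get the first inequality in (3.15). As $t^2\le Y_1Y_2$, it follows that $t^2=o(Y_1)$ and $t^2=o(\omega^r\delta)$.

The other eigenvalue $\alpha'\le1$ of $a$ satisfies $\alpha'^p=1-Y_1+O(t^2)$. Its eigenvector has angle $-(1+o(1))t$. By (2.7),

$$D_1^a=1-(\gamma+o(1))Y_1,\quad D_2^a=\sigma(\alpha)+O(t^2),\quad D_3^a=m(\alpha',\alpha)+O(t^2),$$

$$d^a=O(t^2),\qquad e^a=O(|t|),\qquad f^a=-(p^{-1}+o(1))t.$$

Also $a_1=1+O(\beta^p)$ and $a_3=O(|t|)=o(|y|)$. Hence $\phi_3=(1+o(1))y$ and $z_3=(p+o(1))y$.

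The function $pm(\lambda,\mu)$ is $C^1$ near $(1,0)$, where it has value $1$ and gradient $(r,1)$. Therefore

$$1-\frac{D_3^a}{m(1,\omega)}=(1+o(1))\delta+(r+o(1))(1-\alpha').$$

Substituting in (2.5) and (2.6), and using (3.8), we obtain (3.14) with $A=1-D_2^a/\omega^r$ and $\varepsilon=d\phi_1+2fz_3$.

The bounds on $B$ follow from (3.9) and the inequality $x^\gamma\le1+\gamma(x-1)$. Finally, $A\gtrsim Y_2/\omega^p\gtrsim\rho$. Thus $\min\{A,B\}\gtrsim\rho$ and $\max\{A,B\}\gtrsim1$. ∎

**Proposition 3.7.** *Along an admissible sequence with limit of type* (C), *$G>0$ eventually.*

*Proof.* Normalize so that $w=\operatorname{diag}(1,\omega)$. Then $y\ne0$, since otherwise $b$, $X$ and hence $a$ would be diagonal. So Lemma 3.6 applies. Put

$$P_1=\gamma Y_1\phi_1^2,\quad P_2=AB\phi_2^2,\quad P_3=2\delta y^2,\quad P=P_1+P_2+P_3>0,$$

$$\kappa=\beta^r\omega^{2-p},\qquad H=\beta^{2p-3}y^2z_2^2=\kappa\rho\phi_2^2\lesssim\kappa P_2.$$

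We may assume that either $Y_2\gtrsim\beta^p$ or $Y_2=o(\beta^p)$. In the second case $Y_1\sim\beta^p$ and $|b_1|\sim\beta$, so

$$P_1=(\gamma+o(1))\beta^{p+2}.\tag{3.16}$$

*Step 1: negligible terms.* By (3.9) and (3.15),

$$\beta^{p-2}y^4\lesssim Y_2y^2\lesssim\omega^rP_3=o(P).\tag{3.17}$$

We claim that the following four quantities are also $o(P)$:

$$T_1=|ty\phi_1|,\quad T_2=Y_1|\phi_1|\beta^{p-2}y^2,\quad T_3=\beta^ry^2|z_2|,\quad T_4=\delta\beta^{p-2}y^2|z_2|.$$

For the first two, use (3.17) together with

$$T_1^2\lesssim P_1Y_2y^2,\qquad T_2^2\lesssim P_1\beta^{2r}\beta^{p-2}y^4.$$

Next, $T_3^2=\rho\phi_2^2R\lesssim P_2R$, where $R=\beta^p\omega^{2-p}y^2$. If $Y_2\gtrsim\beta^p$, then $R\lesssim\omega P_3$. Otherwise (3.16) and (3.17) give $R^2\lesssim\omega^{3-p}P_1P_3$. In both cases $R=o(P)$.

For $T_4$, we observe that

$$\Lambda:=\frac{\beta^{2p-4}y^2}{\omega^{2r}B}\lesssim\max\{1,\omega^{2-p}\}.\tag{3.18}$$

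Indeed, if $\beta\le\omega/2$, then $B\gtrsim1$ and $\Lambda\lesssim(\beta/\omega)^{2r}$. If $\beta>\omega/2$, then $B\gtrsim\rho$ gives $\Lambda\lesssim(\beta/\omega)^{p-2}$. Now $T_4^2\lesssim\omega\Lambda P_2P_3=o(P^2)$, and the claim is proved.

We multiply out (3.14), using (3.8) and $|y|,|\phi_1|\lesssim\beta$:

$$\begin{aligned}u_1v_1&=(1+o(1))P_1+O(T_1+T_2+T_3+\beta^{p-2}y^4)+o(H),\\u_2v_2&=P_2-A\phi_2\varepsilon+O(T_3+\beta^{p-2}y^4),\\2u_3v_3&\ge(1-o(1))P_3-\tfrac2p\,tfz_2^2-O(T_1+T_3+T_4)-o(H).\end{aligned}$$

Consequently

$$G\ge(1-o(1))P-A\phi_2\varepsilon-\tfrac2p\,tfz_2^2-o(H),\qquad|tf|z_2^2\lesssim H.\tag{3.19}$$

*Step 2: the term $A\phi_2\varepsilon$.* We have

$$\frac{(A\phi_2\varepsilon)^2}{P_3}=P_2\cdot\frac{A\omega}\delta\cdot\frac{\varepsilon^2}{2\omega By^2}\lesssim\omega^{2p-3}\Lambda P_2.\tag{3.20}$$

If $\bar p>3/2$, then (3.18) shows that $A\phi_2\varepsilon=o(P)$.

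Suppose $\bar p=3/2$, so that $1/2\le r\le1$ eventually. Then

$$\frac{A\omega}\delta\le\max_{0\le q\le1}\frac{1+q}{1+q^2}+o(1)=\frac{1+\sqrt2}2+o(1),$$

$$2\omega B\ge\omega^{1-2r}(\omega^{2r}-D_2^2)\ge Y_2^{2\gamma}-D_2^2.$$

Lemma 3.3 now bounds $\varepsilon^2/(2\omega By^2)$ by $13/4+o(1)$. Here the error term in $\varepsilon$ contributes $o(1)$, because $\omega^{2p-3}\Lambda$ is bounded. Since $13(1+\sqrt2)/8<3.93$, (3.20) gives eventually

$$|A\phi_2\varepsilon|\le\sqrt{3.93\,P_2P_3}\le0.992\,P.$$

Also $\kappa\to0$, so $H=o(P)$. By (3.19), $G>0$ eventually.

*Step 3: the term $tfz_2^2$.* Let $\bar p>3/2$. If $\kappa\to0$, then (3.19) and Step 2 finish the proof. So assume $\kappa\ge\kappa_0>0$. Then $p>2$ eventually, and $(\omega/\beta)^{p-2}=\beta/\kappa\to0$. Thus $\omega=o(\beta)$, and (3.16) holds.

Label the eigenvalues of $b$ so that $|\lambda_1|=\beta$. Then $|\lambda_2|\le\omega$, $s\to0$ and $\rho\omega^p\sim s\beta^p$. From (2.7) we obtain

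$$|tf|z_2^2=(p^{-1}+o(1))H,\qquad B=1-\sigma(\lambda_2/\omega)+o(\rho).$$

Put $q_1=|\alpha/\omega|^{p/2}$ and $q_2=|\lambda_2/\omega|^{p/2}$. The inequality $|\alpha|^p+Y_2\le\omega^p$ becomes

$$(1+o(1))\rho\le1-q_1^2-q_2^2.$$

Since $r\ge p/2$ and $2(1-q_1)(1-q_2)\ge1-q_1^2-q_2^2$, we get $AB\ge(\frac12-o(1))\rho$. So (3.19) yields

$$G\ge(\gamma-o(1))\beta^{p+2}+\rho\phi_2^2\Big[\tfrac12-o(1)-\Big(\frac2{p^2}+o(1)\Big)\kappa\Big].\tag{3.21}$$

By the arithmetic-geometric mean inequality, the bracket is at least $-(2p^{-4}+o(1))\kappa^2$. Also $\rho\phi_2^2\le(9+o(1))\omega^2$. Hence

$$G\ge(\gamma-o(1))\beta^{p+2}-(18p^{-4}+o(1))(\kappa\omega)^2.\tag{3.22}$$

From $\kappa\ge\kappa_0$ we have

$$\kappa\omega=\beta^r\omega^{3-p}\le\kappa_0(\beta^r/\kappa_0)^{1/(p-2)}.$$

For $p>2$, the inequality $2r/(p-2)\ge p+2$ is equivalent to $p\le1+\sqrt3$. If $\bar p<1+\sqrt3$, it follows that $(\kappa\omega)^2=o(\beta^{p+2})$, and we are done.

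Let $\bar p=1+\sqrt3$. For $\kappa\le1$ the bracket in (3.21) is eventually positive. For $\kappa\ge1$ we may take $\kappa_0=1$, so $(\kappa\omega)^2\le\beta^{p+2}$. Then the right side of (3.22) is eventually positive, because $18\bar p^{-4}<1/3$ and $\gamma>1/2$. ∎

We now show that each of the two terms isolated in (3.19) dominates on one side of $I$.

**Proposition 3.8.** *Let $p>1$ and $p\notin I$. There are pairs $(a,b)$ in $S^2$ with $w\succ0$ and $G<0$ for which $\|u\|^2/|G|$ is arbitrarily small.*

*Proof.* First let $p<3/2$. For $\beta\downarrow0$, put $h=2^{1/p}-1+\sqrt\beta$ and

$$a=\begin{pmatrix}(1-\beta^p)^{1/p}&0\\0&\beta\end{pmatrix},\qquad b=\beta\begin{pmatrix}-h&\sqrt{1-h^2}\\\sqrt{1-h^2}&h\end{pmatrix}.$$

Then $Y$ is scalar and $w=\operatorname{diag}(1,2^{1/p}\beta)$. Moreover

$$\phi_2=\beta^{3/2},\qquad t=d=0,\qquad f=\tfrac12\beta^{p-2}y,\qquad y\asymp\beta.$$

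In Lemma 3.6 we have $A\asymp1$ and $\varepsilon\asymp\beta^p$. Hence $u_2\asymp\beta^{3/2}$ and $-v_2\asymp\beta^p$. The other entries satisfy $u_1,u_3=O(\beta^2)$ and $v_1,v_3=O(\beta)$. Therefore $-G\asymp\beta^{p+3/2}$, while $\|u\|^2=O(\beta^3)=o(|G|)$.

Now let $p>1+\sqrt3$. For $\nu\downarrow0$, put $\omega=\nu^{(p+2)/(2p)}$ and

$$\zeta=(\sqrt{1-\nu},\,-\sqrt\nu\,\omega^{p/2})^T,\qquad\eta=(\sqrt\nu,\,\sqrt{1-\nu}\,\omega^{p/2})^T.$$

Take $a=(\zeta\zeta^T)^{1/p}$ and $b=(\eta\eta^T)^{1/p}$. Then $w=\operatorname{diag}(1,\omega)$, $\delta=\omega$, and

$$\beta^p\sim\nu,\quad\omega^2\sim\beta^{p+2},\quad\phi_2\sim-\omega,\quad t\sim(\beta\omega)^{p/2},\quad y=\frac t{\beta^r},\quad f\sim\frac t{p\beta}.$$

In particular,

$$\kappa=\beta^r\omega^{2-p}\sim\beta^{(2+2p-p^2)/2}\to\infty.$$

By (3.14), we have $u_1=O(\beta^{p+1})$, $v_1=O(\beta)$ and $u_2,v_2=O(\omega)$, while

$$u_3\sim\frac{tz_2}p,\qquad v_3\sim-\frac{tz_2}{p\beta},\qquad t^2z_2^2\sim\beta\kappa\omega^2.$$

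Thus $G\sim-2p^{-2}\kappa\omega^2$ and $\|u\|^2=O((1+\beta\kappa)\omega^2)=o(|G|)$. ∎

We can now prove the main theorem. A *stationary point* of $\Psi_p$ is a point where $\Psi_p$ is differentiable and has zero gradient. All mappings $F$ are continuously differentiable.

**Theorem 3.9.** *For $p>1$, the following are equivalent.*

(i) *$3/2\le p\le1+\sqrt3$.*

(ii) *There is $L>0$ such that, for every single cone $\mathcal K^n$ and every monotone $L$-Lipschitz mapping $F$, each stationary point of $\Psi_p$ solves* (1.1).

(iii) *There is $L>0$ such that, for every product $\mathcal K$ of second-order cones and every $L$-cocoercive mapping $F$, each stationary point of $\Psi_p$ solves* (1.1).

*One constant $L$ serves for all $p\in I$. If $p\notin I$, then for every $n\ge3$ and every $L>0$ there is a strongly convex $g\in C^\infty(\mathbb R^n)$ with $\|\nabla^2g\|\le L$ such that, for $F=\nabla g$ and $\mathcal K=\mathcal K^n$, the function $\Psi_p$ has a strict local minimizer that does not solve* (1.1).

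*Proof.* Consider the set

$$\mathcal B=\{(p,a,b)\in I\times S^2\times S^2:\ \|a\|^2+\|b\|^2=1,\ \phi\ne0,\ G\le0\}.$$

By Lemma 3.2(ii), it contains no commuting pair. By Theorem 2.1(i) and Propositions 3.4, 3.5 and 3.7, $\phi$ does not vanish at any limit point of $\mathcal B$. So $\mathcal B$ is compact, by Lemma 3.2(i). By Lemma 3.2(iii), there is $L>0$ with $\|u\|>L\|v\|$ on $\mathcal B$. Using homogeneity and the reduction of Section 2, we conclude that for all $p\in I$, all $n$ and all $a,b\in\mathbb R^n$,

$$\phi\ne0\quad\Longrightarrow\quad G>0\ \text{ or }\ \|u\|>L\|v\|.\tag{3.23}$$

In particular,

$$\phi\ne0\quad\Longrightarrow\quad\langle u,v\rangle+\|u\|^2/L>0.\tag{3.24}$$

When $\phi=0$, both $u$ and $v$ vanish.

Assume (i), and let $x$ be a stationary point. Let $u,v$ collect the partial gradients of all blocks at $(x,F(x))$, and put $M=F'(x)$. Then $u=-M^Tv$.

Under the hypotheses of (ii), this gives $G\le0$ and $\|u\|\le L\|v\|$. By (3.23), $\phi=0$.

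Under the hypotheses of (iii), $\|Mh\|^2\le L\langle Mh,h\rangle$ for all $h$. This says that $\|\mathrm{Id}-2M/L\|\le1$, so it also holds for $M^T$. Hence $\langle u,v\rangle+\|u\|^2/L\le0$. Summing (3.24) over the blocks shows that $\phi$ vanishes in each of them. In both cases $x$ solves (1.1).

It remains to prove the last assertion, which also shows that each of (ii) and (iii) implies (i). Let $p\notin I$, $n\ge3$ and $L>0$. By Proposition 3.8, there are $a,b\in\mathbb R^n$ with $w$ invertible, $G<0$ and $\|u\|^2/|G|<L/2$. After a small perturbation, $a$ and $b$ are invertible too. Then $\psi_p$ is $C^\infty$ near $(a,b)$. For small $\tau>0$, put

$$u'=u+\tau v,\qquad M=\tau\,\mathrm{Id}+\frac{u'u'^T}{|\langle u',v\rangle|}.$$

Then $M\succ0$, $\|M\|<L/2$ and $Mv=-u$. Choose a smooth, compactly supported function $\chi$ equal to $1$ near the origin, and define

$$g(a+h)=\langle b,h\rangle+\tfrac12\langle Mh,h\rangle+N\chi(h/\ell)\langle v,h\rangle\|h\|^2.$$

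For $F=\nabla g$ we have $F(a)=b$ and $F'(a)=M$. Thus $\nabla\Psi_p(a)=0$. Also $\Psi_p(a)>0$, because $G\ne0$.

The Hessian of $\Psi_p$ at $a$ is the sum of $N(2\|v\|^2\mathrm{Id}+4vv^T)$ and a matrix independent of $N$ and $\ell$. Fix $N$ so large that this Hessian is positive definite. The last term of $g$ has Hessian $O(N\ell)$, uniformly on $\mathbb R^n$. So for small $\ell>0$, the function $g$ is strongly convex and $\|\nabla^2g\|\le L$. ∎

**Theorem 3.10.** *There is $\epsilon_0>0$ such that, for $|p-2|<\epsilon_0$, for every product $\mathcal K$ of second-order cones and every monotone mapping $F$, each stationary point of $\Psi_p$ solves* (1.1).

*Proof.* The projection of $\mathcal B$ to $I$ is compact, and it omits $2$ by Theorem 2.1(iii). So for $p$ near $2$ we have $G>0$ whenever $\phi\ne0$. At a stationary point, the sum of the numbers $G$ over all blocks equals $-\langle v,F'(x)v\rangle\le0$. Hence $\phi=0$ in every block. ∎

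**Remark.** The last assertion of Theorem 3.9 also holds for the merit function $\frac12\|\phi_p(a,b)+a_+\circ b_+\|^2$ of the penalized function in [6], where $a_+$ is the projection of $a$ onto the cone. Let $(a,b)$ be the invertible pair used in the proof. The penalized merit function is smooth near $(\lambda a,\lambda b)$, and its partial gradients there are $\lambda(u+o(1))$ and $\lambda(v+o(1))$ as $\lambda\downarrow0$. The same construction of $g$ therefore applies at that point.

## 4. CONCLUDING REMARKS

On the orthant, every exponent $p>1$ has the stationary point property for monotone mappings. On second-order cones it fails for all $p\notin I$, including the ranges $1<p<3/2$ and $1+\sqrt3<p<4$ in which the merit function is smooth. Both obstructions occur near pairs where one vector lies on the boundary of the cone and the other vanishes.

We have not decided whether the normalization of $F$ in Theorem 3.9 can be dropped on all of $I$. This is equivalent to the emptiness of the compact set $\mathcal B$. The results above reduce the question to an inequality for $2\times2$ matrices that stay a positive distance from the complementarity set. Explicit values of $L$ and $\epsilon_0$ would also be useful for computation.
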